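# On the Chvátal rank of multi-index assignment inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds of Chvátal–Gomory cuts are needed to derive a valid inequality of a multi-index assignment polytope, given that its coefficients are non-negative integers and its right-hand side is $b$. For the axial polytopes with $k$ indices, we show that $\log_{1+1/b}k+5b$ rounds suffice. The worst case over all orders is $(1+o(1))\log_{1+1/b}k$ as $k\to\infty$, uniformly in $b$. The upper bound holds for every set-packing relaxation with at most $k$ ones per column. For axial clique inequalities, we determine the worst case to within one round. We also determine the rank of each individual clique inequality to within an additive constant, provided that the order is at least $k^3$. Bounds for the planar and higher assignment polytopes follow.

*AMS classification:* 90C10; 90C27; 90C57

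*Keywords:* Multi-index assignment; Chvátal rank; Set packing; Clique inequality

## 1. Introduction

The $(k,s)$ assignment problem of order $n$ asks for a collection of $k$-tuples, drawn from $k$ disjoint $n$-sets, that covers every $s$ elements from different sets exactly once. The axial problems have $s=1$ and the planar problems have $s=2$. Appa, Magos and Mourtos [1] studied the associated polytopes within one framework. They found a family of clique facets for all axial polytopes with $k\ge3$ and $n\ge5$, and showed that one round of Chvátal–Gomory cuts produces these facets when $k$ is odd [1, Lemma 15]. For $k=3$, classes of facets of rank one and two appear in [2,10].

It is natural to ask what happens for even $k$, for the remaining cliques, and for larger right-hand sides. More precisely, *how large can the rank of a valid inequality $cx\le b$ be, in terms of $k$ and $b$, if $c$ is a non-negative integer vector?* Every facet of an axial polytope can be written in this form, since the variables have a constant sum.

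The closest results concern set packing. For the edge relaxation of the stable set problem, Chvátal, Cook and Hartmann [5] gave upper and lower bounds that grow with the number of nodes. Singh and Talwar [13] derived all clique inequalities of $k$-uniform hypergraph matching in $O(k^2)$ rounds. Recently, Eisenbrand, Fiorini, Rohwedder and Wei [7, Appendix B] reduced this to $2\lceil\log_2k\rceil$. For general $b$, their Lemma 9, applied to the variables in the support of $c$, gives the bound $O(k^2b^2)$. In the other direction, the rank of a packing inequality is at least the binary logarithm of its integrality gap [3], and here that gap is at most $k$.

In this paper, we show that the answer for the axial polytopes, taken over all orders $n$, is

$$\frac{\ln k+O(\ln\ln k)}{\ln(1+1/b)}\qquad(k\to\infty),$$

where the implied constant does not depend on $b$. The paper is arranged as follows. Section 2 contains the definitions and relates the equality formulation to set packing. Section 3 proves the upper bound for arbitrary set-packing relaxations, and shows that the integrality gap of a clique inequality determines its rank up to an additive constant. The matching lower bound for the axial polytopes is constructed in Section 4, where we also treat the facets of [1] for even $k$. Section 5 deals with $s\ge2$.

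## 2. The $(k,s)$ assignment problem and its closures

### 2.1. Formulation

Let $1\le s<k$ and $K=\{1,\dots,k\}$. Let $M_1,\dots,M_k$ be disjoint $n$-sets and put $M^K=M_1\times\dots\times M_k$. The 0–1 matrix $A_n^{(k,s)}$ has a column for each tuple of $M^K$ and a row for each choice of $s$ elements from different sets. A row *contains* a tuple, meaning that the corresponding entry is one, if the tuple uses these $s$ elements. Define

$$P_n^{(k,s)}=\{x\ge0:A_n^{(k,s)}x=\mathbf 1\},\qquad \tilde P_n^{(k,s)}=\{x\ge0:A_n^{(k,s)}x\le\mathbf 1\},$$

and denote their integer hulls by $P_{n;I}^{(k,s)}$ and $\tilde P_{n;I}^{(k,s)}$. We write $\chi_U$ for the incidence vector of a set $U$ and $x(U)$ for $\sum_{v\in U}x_v$. A *solution* is a set $C$ with $\chi_C\in P_n^{(k,s)}$.

The *closure* $R'$ of a rational polytope $R$ consists of the points that satisfy $ax\le\lfloor\max_{y\in R}ay\rfloor$ for every integer vector $a$. Put $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. The *rank* of an inequality relative to $R$ is the least $t$ for which it holds on $R^{(t)}$ [4].

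For an integer $b\ge1$, let $\rho(k,s,b)$ be the supremum of the rank of $cx\le b$ relative to $P_n^{(k,s)}$. The supremum is taken over all $n$ and all non-negative integer vectors $c$ for which the inequality is valid for $\tilde P_{n;I}^{(k,s)}$. For $s=1$, this is the same as validity for $P_{n;I}^{(k,1)}$, because every set of disjoint tuples extends to a solution.

### 2.2. Closures and related structures

We use the following standard facts (see [12, Chapter 23]). The closure of a rational polytope is a rational polytope, and $R\subseteq S$ implies $R'\subseteq S'$. Every face $F$ of $R$ satisfies

$$F'=F\cap R'.\tag{1}$$

If $a$ and $\gamma$ are integral and $ax<\gamma$ on $R$, then $ax\le\gamma-1$ on $R'$. We call this step *rounding*.

Since $P_n^{(k,s)}\subseteq\tilde P_n^{(k,s)}$, upper bounds on rank pass from the packing relaxation to the assignment relaxation. Lower bounds need an argument. For $W\subseteq M^K$, let $P(W)\subseteq\mathbb R^W$ be the packing relaxation restricted to the columns in $W$. Call $W$ *exchangeable* if there are a solution $C$ disjoint from $W$ and, for each $v\in W$, sets of tuples $T_v^-\subseteq C$ and $T_v^+\ni v$, such that

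(i) every row contains equally many tuples of $T_v^-$ and of $T_v^+$;

(ii) for each $u\in C$, the tuples $v\in W$ with $u\in T_v^-$ lie in a common row.

**Lemma 1.** *Let $W$ be exchangeable and $W\subseteq Q\subseteq M^K$. The rank of $x(Q)\le b$ relative to $P_n^{(k,s)}$ is at least the rank of $x(W)\le b$ relative to $P(W)$.*

**Proof.** For $x\in P(W)$, put

$$\phi(x)=\chi_C+\sum_{v\in W}x_v\,(\chi_{T_v^+}-\chi_{T_v^-}).$$

By (i), $\phi(x)$ satisfies the equations, and by (ii) it is non-negative. Hence $\phi$ maps $P(W)$ into $P_n^{(k,s)}$. As $\phi$ is affine with integer coefficients, a cut for the second polytope pulls back to an inequality valid for the closure of the first. By induction, $\phi$ maps the $t$-th closure into the $t$-th closure. Finally, $\phi(x)_v\ge x_v$ for $v\in W$, so $\phi(x)(Q)\ge x(W)$. □

## 3. Set-packing relaxations

Throughout this section, $A$ is any 0–1 matrix with column set $V$ and no zero column, $P=\{x\ge0:Ax\le\mathbf 1\}$, and $P_I$ is the integer hull of $P$. Ranks are relative to $P$.

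Two columns are *adjacent* if some row contains both. A set of columns is *stable* if no two are adjacent, and a *clique* if every two are adjacent; we do not require cliques to be maximal. The largest size of a stable subset of $U$ is denoted by $\alpha(U)$. We fix an inequality $cx\le b$ valid for $P_I$, where $c\ge0$ is integral and $b$ is a positive integer.

The first lemma refines a face argument of Eisenbrand and Schulz [8], of which [7, Lemmas 9 and 10] gives a dimension-free version.

**Lemma 2.** *Let $R\subseteq P$ be a rational polytope on which $cx\le b+g$, where $g$ is a positive integer. Then $cx\le b$ holds on $R^{(b+2g-1)}$.*

**Proof.** Let $V_+$ be the support of $c$. For $0\le i<g$ and $0\le j\le b$, we prove the following statement by induction on $i+j$.

$S(i,j)$: if $x\in R^{(2i+j)}$ has at least $b-j$ coordinates in $V_+$ equal to one, then $cx<b+g-i$.

Let $j=0$, and let $I\subseteq V_+$ consist of $b$ coordinates equal to one. Then $I$ is stable and $c(I)\ge b$. By validity, every $v\in V_+\setminus I$ is adjacent to a member of $I$, so $x_v=0$. Thus $cx=c(I)\le b$.

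Let $j\ge1$, $t=2i+j$ and $\gamma=b+g-i$. Fix $I\subseteq V_+$ with $|I|=b-j$, and let $G_m$ be the face of $R^{(m)}$ on which $x_v=1$ for all $v\in I$. By (1), $G_{m+1}=G_m'$. We have $cx\le\gamma$ on $G_{t-1}$. For $i=0$ this is the hypothesis, and otherwise it follows by rounding $S(i-1,j)$ on $G_{t-2}$.

Let $F$ be the face of $G_{t-1}$ on which $cx=\gamma$. By $S(i,j-1)$, every $v\in V_+\setminus I$ has $x_v<1$ on $F$, and hence $x_v=0$ on $F'$. A point of $F'$ would therefore satisfy $cx=c(I)\le b<\gamma$. So $F\cap G_t=F'=\emptyset$, which proves $S(i,j)$.

Rounding $S(g-1,b)$ gives the result. □

The next proof applies the averaging argument of [4,5] to sequences of rows instead of sets of variables. Sampling rows according to a dual solution is also used in [7, Lemma 8].

**Theorem 3.** *If $cx\le L$ on $P$, where $L\ge b$, then $cx\le b$ has rank at most*

$$\log_{1+1/b}(L/b)+5b.$$

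**Proof.** Let $J$ be a sequence of rows, with repetitions allowed. Let $c^J_v$ be the minimum of $c_v$ and the number of terms of $J$ containing $v$. Then $c^Jx\le b$ is valid for $P_I$, and $c^Jx\le|J|$ is valid for $P$. Say that $m$ is *reached at time $t$* if $c^Jx\le b$ holds on $P^{(t)}$ for all $J$ of length $m$. By Lemma 2 with $g=1$, the number $b+1$ is reached at time $b+1$.

Suppose that $m\ge b+1$ is reached at time $t$, and put $m'=m+\lfloor(m-1)/b\rfloor$. Let $J$ have length $m'$, and let $J_0$ be a uniformly random subsequence of length $m$. For a column $v$, mark $c_v^J$ terms of $J$ containing $v$. Then $c_v^{J_0}$ is at least the number of marked terms retained, so $\mathbb E\,c^{J_0}\ge(m/m')c^J$. Hence

$$c^Jx\le bm'/m<b+1\quad\text{on }P^{(t)},$$

and $m'$ is reached at time $t+1$.

Now $m'\ge m+1$ and $m'-b\ge(1+1/b)(m-b)$. By the first inequality, some $m\ge2b$ is reached at time $2b$. By the second, some $m\ge L$ is reached at time $2b+j$, where $j=\lceil\log_{1+1/b}(L/b)\rceil$.

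By duality, there is $y\ge0$ with $yA\ge c$ and $\sum_iy_i=L$. Form $J$ by drawing $m$ rows independently with probabilities $y_i/L$. A draw contains $v$ with probability at least $c_v/L$. Using auxiliary randomness, we find $c_v$ disjoint sub-events of this event, each of probability $1/L$. The number of sub-events that occur in at least one draw is at most $c_v^J$. Therefore

$$\mathbb E\,c_v^J\ge c_v\bigl(1-(1-1/L)^m\bigr)\ge c_v/2,$$

and $cx\le2b$ holds on $P^{(2b+j)}$. By Lemma 2 with $g=b$, another $3b-1$ rounds give $cx\le b$. □

**Corollary 4.** *If every column of $A$ has at most $\Delta$ ones, then $cx\le b$ has rank at most $\log_{1+1/b}\Delta+5b$. In particular,*

$$\rho(k,s,b)\le\log_{1+1/b}\binom ks+5b.$$

**Proof.** Build a stable set $I$ greedily, in order of non-increasing $c_v$. Every column $v$ shares a row with some $u\in I$ having $c_u\ge c_v$, possibly $u=v$. For each $u\in I$, multiply the rows containing $u$ by $c_u$, and add all these inequalities. This gives $cx\le\Delta c(I)\le\Delta b$ on $P$, and Theorem 3 applies. □

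Our lower bounds use the following variant of the colouring argument in [5]. Apart from the strictness of the inequality, the case $\beta=1$ is in [3] and [7, Lemma 7]. We write $z_U$ for the vector that agrees with $z$ on $U$ and is zero elsewhere.

**Lemma 5.** *Let $\beta$ be a positive integer and let $z\in P$ be rational, with $cz>b$. Suppose that $z_U\in P_I$ whenever $\alpha(U)<\beta$, which is automatic for $\beta=1$. Then the rank of $cx\le b$ exceeds $\log_{1+1/\beta}(cz/b)$.*

**Proof.** Over a down-closed polytope in $\mathbb R_+^V$, replacing the negative entries of $a$ by zero does not change the maximum of $ax$. By induction, every $P^{(t+1)}$ is therefore down-closed, and is defined by $x\ge0$ and the cuts with $a\ge0$.

Let $y\in P^{(t)}$ be rational with $y\le z$, and let $d$ be a common denominator of its entries. Put $\varepsilon=1-1/d$ and $\theta=\beta/(\beta+\varepsilon)$, so that $\beta/(\beta+1)<\theta\le1$. Consider a cut $ax\le\gamma$, where $a\ge0$ is integral and $\gamma=\lfloor\max_{P^{(t)}}ax\rfloor$.

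If $\gamma\ge\beta$, then $ay\le\gamma+\varepsilon\le\gamma/\theta$. If $\gamma<\beta$, the support $U$ of $a$ has $\alpha(U)<\beta$, and so $ay\le az_U\le\gamma$. In both cases $\theta y$ satisfies the cut, whence $\theta y\in P^{(t+1)}$.

Starting from $y=z$, we obtain for every $t\ge1$ a point of $P^{(t)}$ with $cx>(1+1/\beta)^{-t}cz$. Since $cz>b$, the rank is positive, and the result follows. □

For $b=1$, the inequalities under study are the clique inequalities $x(Q)\le1$. Put $L(Q)=\max\{x(Q):x\in P\}$. For a clique of $N\ge3$ nodes in the edge relaxation, $L(Q)=N/2$ and the rank is $\lceil\log_2(N-1)\rceil$ [11]. We show that a similar relation holds for every matrix. Part (a) merges two cliques in one round, where the argument of [7] takes two.

**Theorem 6.** *Let $Q$ be a clique, and let $t$ be the rank of $x(Q)\le1$.*

(a) *If $Q$ is covered by $m$ rows, then $t\le\lceil\log_2m\rceil+1$.*

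(b) *If $L(Q)>1$, then $\log_2L(Q)<t<\log_2L(Q)+5/2$.*

**Proof.** (a) We show by induction on $j$ that $x(S\cup\{u\})\le1$ holds on $P^{(j+1)}$ whenever $u\in Q$ and $S\subseteq Q\setminus\{u\}$ is covered by at most $2^j$ rows.

For $j=0$, we have $x(S)+x_u<2$ on $P$, because $x_u=1$ forces $x(S)=0$. Rounding gives the claim.

For $j\ge1$, partition $S$ into sets $S_1$ and $S_2$, each covered by at most $2^{j-1}$ rows. On $P^{(j)}$ we have

$$x(S_1\cup\{u\})\le1,\qquad x(S_2)+x_v\le1\quad(v\in S_1\cup\{u\}).$$

If $x(S_2)=1$, then $x(S_1\cup\{u\})=0$. Hence $x(S\cup\{u\})<2$, and we round again.

(b) The lower bound is Lemma 5 with $\beta=1$. Put $L=L(Q)$ and $j=\lceil\log_2(L\ln2)\rceil\ge0$. Draw $2^j$ rows from an optimal dual solution, as in Theorem 3. Each member of $Q$ is covered with probability at least $1-(1-1/L)^{2^j}>1/2$. Applying (a) to the covered part of $Q$ and averaging gives $x(Q)<2$ on $P^{(j+1)}$. Thus $t\le j+2<\log_2L+3+\log_2\ln2<\log_2L+5/2$. □

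## 4. The axial assignment polytopes

In this section $s=1$, so two tuples are adjacent when they agree in some position. We first check that Lemma 1 applies.

**Lemma 7.** *If the tuples of $W$ use at most $n$ elements of $M_1\cup\dots\cup M_k$ in total, then $W$ is exchangeable.*

**Proof.** Identify each $M_i$ with $\{1,\dots,n\}$, in such a way that all elements used by $W$ receive different labels. Let $C$ consist of the constant tuples. For $v\in W$, let $T_v^-$ consist of the tuples $(v_i,\dots,v_i)$, $i\in K$, and let $T_v^+$ consist of the $k$ cyclic shifts of $v$. Both sets use each label of $v$ once in each position, which gives (i). The tuples $v$ with $(a,\dots,a)\in T_v^-$ all use the element labelled $a$, which gives (ii). □

To match Corollary 4 by means of Lemma 5, we need a set of tuples with $\alpha\le b$ in which every substantial subset already has $\alpha$ close to $b$. This resembles the problem of Erdős and Rogers [9], and we borrow from Dudek and Rödl [6] the idea of partitioning the lines of a geometry at random. Here, however, the graph must be represented with only $k$ indices, however large $b$ is.

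**Proposition 8.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $b\ge1$ and $\ell=\lceil\ln k\rceil$. Then there are a set $W$ of $k$-tuples, a rational point $z\in P(W)$ and an integer $\beta$ with $(1-3/\ell)b\le\beta\le b$, such that*

(a) $\alpha(W)\le b$;

(b) *$z_U$ lies in the integer hull of $P(W)$ whenever $\alpha(U)<\beta$;*

(c) $z(W)\ge bk/(1920\,\ell^9)$.

**Proof.** Define

$$r=\ell^2+2,\qquad h=\lfloor k/(160\ell^3)\rfloor,\qquad\kappa=3\ell^3,$$

$$w=\lceil b/\ell\rceil,\qquad B=b-2(w-1),\qquad\beta=b-3(w-1).$$

For large $k$, we have $\ell\ge6$, $r\le h\le k/2$, $h\ge k/(320\ell^3)$ and $h^r\le e^{2\ell^3}$. Since $w-1<b/\ell$, we also have $\beta>(1-3/\ell)b$, $w\le B\le\ell w$ and $w\le(b+1)/2$.

Call the elements of $\mathbb Z_h^r$ *sites*. A *line* in direction $j$ is a set of $h$ sites that agree outside coordinate $j$. There are $\Lambda=rh^{r-1}\le e^{2\ell^3}$ lines. Let $\lambda_j(p)$ be the line in direction $j$ through the site $p$. Two sites, possibly equal, are *collinear* if a line contains both.

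*Step 1: colouring the sites.* We find maps $\sigma_1,\dots,\sigma_{k-r}:\mathbb Z_h^r\to\mathbb Z_h$, each injective on every line, such that any two non-collinear sites receive equal values under at least $20\ell^3$ of the maps.

Choose each map independently in the form $\sigma(p)=\sum_j\pi_j(p_j)$, where the $\pi_j$ are independent uniform permutations of $\mathbb Z_h$. Such a map is injective on lines. If $p$ and $p'$ differ in $d$ coordinates, then $\sigma(p)-\sigma(p')$ is a sum of $d$ independent uniform non-zero elements. The probability $\eta_d$ that it vanishes satisfies $\eta_1=0$ and $\eta_d=(1-\eta_{d-1})/(h-1)$. Hence $\eta_d\ge1/(2h)$ for $d\ge2$.

A non-collinear pair therefore has at least $(k-r)/(2h)\ge40\ell^3$ agreements in expectation. By the Chernoff bound, it has fewer than $20\ell^3$ with probability at most $e^{-5\ell^3}$. There are at most $e^{4\ell^3}$ pairs, so suitable maps exist. We fix them.

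*Step 2: the tuples.* For each site $p$, choose independently and uniformly

- a permutation $f_{i,p}$ of $\{1,\dots,w\}$, for each $i\le k-r$;
- an injection $g_{j,p}:\{1,\dots,w\}\to\{1,\dots,B\}$, for each $j\le r$.

The set $W$ has $w$ tuples *over* each site $p$. The $a$-th of them has the entry

$$(\sigma_i(p),f_{i,p}(a))\ \text{ in position }i,\qquad(\lambda_j(p),g_{j,p}(a))\ \text{ in position }k-r+j.$$

These $wh^r$ tuples are distinct. Call a pair $(\lambda,m)$, with $1\le m\le B$, a *cell* of the line $\lambda$. Each tuple lies in $r$ cells, namely its last $r$ entries. Two tuples are called collinear if their sites are.

Distinct tuples over the same site differ in every position. Tuples over different sites of a line in direction $j$ can agree only in position $k-r+j$. Consequently,

$$\text{two tuples over a line }\lambda\text{ are adjacent if and only if they lie in the same cell of }\lambda.\tag{2}$$

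*Step 3: property (a) holds with probability greater than $1/2$.* By (2), a stable set has at most $B$ tuples over each line. Fix a set $I$ of $b+1$ tuples, specified by their pairs $(p,a)$, that has at most $B$ tuples over each line. We first show that $I$ contains at least $(b+1)w/4$ non-collinear pairs.

Call $v\in I$ *central* if fewer than $w$ members of $I$ are non-collinear with it. Suppose that $v$ and $v'$ are central and lie over different sites. Then all but at most $2(w-1)$ members of $I$ are collinear with both.

- If $v$ and $v'$ are collinear, these members lie over their common line. Hence $b+1\le B+2(w-1)=b$.
- Otherwise $w\ge2$, and at most two sites are collinear with both. Hence $b+1\le4w-2\le6(w-1)<b$.

Both cases are impossible. Thus at most $w$ tuples are central. Each of the remaining tuples, of which there are at least $(b+1)/2$, lies in at least $w$ non-collinear pairs. The stated count follows.

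Next, fix a position $i\le k-r$ and a value of $\sigma_i$. Let $n_p$ be the number of tuples of $I$ over $p$. For the sites $p$ with the given value, the maps $f_{i,p}$ send these tuples to independent uniform $n_p$-subsets of $\{1,\dots,w\}$. If $I$ is stable, the subsets are disjoint. A uniform $n_p$-subset avoids a given $m$-set with probability at most $e^{-mn_p/w}$. Exposing the subsets one at a time, we find that they are disjoint with probability at most $\exp(-\sum n_pn_{p'}/w)$, where the sum is over unordered pairs of distinct sites with the given value.

These events are independent for different positions and values. By Step 1, $I$ is stable with probability at most

$$\exp\left(-\frac{20\ell^3}{w}\cdot\frac{(b+1)w}{4}\right)=e^{-5\ell^3(b+1)}.$$

There are at most $\binom{wh^r}{b+1}\le(eh^r)^{b+1}\le e^{3\ell^3(b+1)}$ choices of $I$, which completes this step.

*Step 4: an expansion property.* Call a non-empty set $Y$ of cells *thin* if it has at most $\beta-1$ cells of each line. Say that $Y$ *captures* a tuple if it contains all $r$ cells of that tuple. We show that, with probability greater than $1/2$,

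$$\text{every thin set }Y\text{ captures fewer than }\kappa|Y|\text{ tuples.}\tag{3}$$

Fix a thin set $Y$. Let $y=|Y|$, let $y_\lambda$ be the number of its cells on $\lambda$, and put $\theta=\min\{1,y/B\}$. A tuple over $p$ is captured with probability $\mu_p=\prod_j(y_{\lambda_j(p)}/B)$. Each factor is at most $\theta$, and also at most $(\beta-1)/B=1-w/B\le1-1/\ell$. We keep the first factor, bound the second by $\theta$, and bound each of the other $\ell^2$ factors by $1-1/\ell$. Since $\sum_py_{\lambda_1(p)}\le hy$ and $h\le e^\ell$, this gives

$$w\sum_p\mu_p\le\frac wB\,hy\,\theta e^{-\ell}\le\theta y.$$

The injections sample without replacement. Hence the probability that several given tuples are all captured is at most the product of their individual probabilities. It follows that $Y$ captures at least $\kappa y$ tuples with probability at most

$$\frac{(\theta y)^{\kappa y}}{(\kappa y)!}\le\left(\frac{e\theta}{\kappa}\right)^{\kappa y}\le(\theta e^{-\kappa})^y.$$

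There are at most $(eB\Lambda/y)^y$ sets of $y$ cells, and $\theta B/y\le1$. Thus (3) fails with probability at most $\sum_{y\ge1}(e^{1-\kappa}\Lambda)^y<1/2$.

*Step 5: the point $z$.* Fix an outcome satisfying both (a) and (3). Put $D=\kappa\Lambda$ and $z=\mathbf 1/D$. A row contains at most one tuple over each site. It therefore contains at most $h^{r-1}$ tuples if it belongs to one of the first $k-r$ positions, and at most $h$ otherwise. Hence $z\in P(W)$. Moreover,

$$z(W)=\frac{wh}{\kappa r}\ge\frac b\ell\cdot\frac{k}{320\ell^3}\cdot\frac1{6\ell^5},$$

which is (c).

Let $\alpha(U)<\beta$. By (2), the cells met by any non-empty $U'\subseteq U$ form a thin set $Y$, and (3) gives $|U'|<\kappa|Y|$. By Hall's theorem, we can assign injectively to each tuple of $U$ a pair consisting of one of its cells and a number in $\{1,\dots,\kappa\}$. Colour the tuple by the line of that cell together with the number.

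Tuples of the same colour lie in different cells of one line, so they form a stable set by (2). Thus $U$ is partitioned into $D$ stable sets, some possibly empty, and $z_U$ is the average of their incidence vectors. This proves (b). □

We can now state the main result.

**Theorem 9.** *For all $k$ exceeding an absolute constant, and for all $b\ge1$,*

$$\frac{\ln k-9\ln\ln k-11}{\ln(1+1/b)}\ \le\ \rho(k,1,b)\ \le\ \frac{\ln k+5}{\ln(1+1/b)}.$$

*For every $n$ sufficiently large in terms of $k$ and $b$, the lower bound is achieved by an inequality with 0–1 coefficients.*

**Proof.** The upper bound follows from Corollary 4, since $b\ln(1+1/b)\le1$.

For the lower bound, take $W$, $z$ and $\beta$ from Proposition 8. Put $X=\ln(k/(1920\ell^9))$, so that $0<X\le\ell$ for large $k$. By Lemma 5 and the inequality $(1+1/\beta)^\beta\le(1+1/b)^b$, the rank of $x(W)\le b$ relative to $P(W)$ exceeds

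$$\frac{X}{\ln(1+1/\beta)}\ge\frac{(1-3/\ell)X}{\ln(1+1/b)}\ge\frac{X-3}{\ln(1+1/b)}.$$

As $3+\ln1920<10.6$, the last numerator is at least $\ln k-9\ln\ln k-11$ for large $k$. Lemmas 1 and 7 transfer the bound to $P_n^{(k,1)}$. □

For cliques, the error term can be made constant. In the rest of this section, ranks are relative to $P_n^{(k,1)}$, and $L(Q)$ is computed over $\tilde P_n^{(k,1)}$.

For a prime power $q$, let $W_q$ be the set of the $q^2$ tuples $(a,(a\xi+a')_{\xi\in\mathbb F_q})$, where $a,a'\in\mathbb F_q$. These tuples have length $q+1$. Any two agree in one position, any two entries determine the tuple, and each element is used $q$ times. To *pad* a set of tuples means to append positions in which all entries are different.

**Theorem 10.** *Let $k\ge3$.*

(a) $\lceil\log_2k\rceil\le\rho(k,1,1)\le\lceil\log_2k\rceil+1$.

(b) *If $n\ge k^3$ and $Q$ is a clique with $L(Q)>1$, then the rank of $x(Q)\le1$ lies strictly between $\log_2L(Q)$ and $\log_2L(Q)+5/2$.*

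**Proof.** A clique is covered by the $k$ rows through any one of its members. Both upper bounds therefore follow from Theorem 6.

For (a), let $q=2^{\lceil\log_2k\rceil-1}$, so that $2\le q\le k-1$. Pad $W_q$ to length $k$ and take $z=\mathbf 1/q$. By Lemmas 1, 5 and 7, the rank exceeds $\log_2q$ for large $n$.

For (b), let $z$ be a vertex of $P(Q)$ maximising $x(Q)$. The left-hand sides of all rows add up to $kL(Q)\le k^2$, so at most $k^2$ rows are tight. Hence the support of $z$ has at most $k^2$ tuples and uses at most $k^3$ elements. Apply the same three lemmas to this support. □

We return to the facets of [1]. Let $k\ge4$ be even and $u\in M^K$. Let $G^+$ contain exactly one set from each complementary pair of $(k/2)$-subsets of $K$. The clique $Q(u)$ consists of the tuples $v$ for which the set $\{i:v_i=u_i\}$ has more than $k/2$ elements or belongs to $G^+$.

**Proposition 11.** *The inequality $x(Q(u))\le1$ has rank at most two. For $n\ge k^2$, its rank equals two if and only if $\frac12\mathbf 1\in\operatorname{conv}\{\chi_S:S\in G^+\}$.*

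**Proof.** Adding the $k$ rows through $u$ with multipliers $2/k$ gives $x(Q(u))\le2$. By Lemma 2, the rank is at most two.

Suppose that $\frac12\mathbf 1$ is outside the convex hull. Then some $\pi\in\mathbb R^K$ satisfies $\pi(S)>\pi(K)/2$ for all $S\in G^+$. After subtracting a constant from every entry, we may assume $\pi(K)=0$. For small $\varepsilon>0$, the multipliers $2/k+\varepsilon\pi_i$ are positive, add up to two, and give every tuple of $Q(u)$ a coefficient greater than one. Hence $x(Q(u))<2$, and one round suffices.

Otherwise, Carathéodory's theorem gives $\mathbf 1=\sum_Sz_S\chi_S$ with rational $z\ge0$ and $\sum_Sz_S=2$, using at most $k$ sets $S\in G^+$. For each such $S$, take a tuple that agrees with $u$ exactly on $S$ and shares none of its other entries with the other chosen tuples. These tuples form a set $W\subseteq Q(u)$ using at most $k^2$ elements, and $z\in P(W)$. By Lemmas 1, 5 and 7, the rank exceeds one. □

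As an example, let $k=6$ and

$$G^+=\{123,134,145,156,126,235,346,245,356,246\}.$$

Each index lies in five of these ten sets, so the rank is two for $n\ge36$. Thus the parity assumption in [1, Lemma 15] cannot be dropped.

## 5. The planar and higher assignment polytopes

For $s\ge2$, a set of non-adjacent tuples need not extend to a solution, and solutions need not exist. We therefore work with prime power orders. The following substitute for Lemma 7 adapts the vector space method for embedding partial designs (cf. [14]).

**Lemma 12.** *Let $q\ge k$ be a prime power and $n=q^m$. If $W$ uses at most $m$ elements in total, then $W$ is exchangeable.*

**Proof.** Identify each $M_i$ with $X=\mathbb F_q^m$, in such a way that the elements used by $W$ become distinct vectors of one basis. Let $H$ be a $(k-s)\times k$ Vandermonde matrix over $\mathbb F_q$, so that any $k-s$ columns are independent. For a subspace $Y$ of $X$, put $C(Y)=\{u\in Y^k:Hu=0\}$. Any $s$ entries of a tuple of $C(Y)$ can be prescribed in $Y$, and they determine the others. Hence $C=C(X)$ is a solution. It is disjoint from $W$, because each tuple of $W$ has linearly independent entries.

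For $v\in W$, let $X_v$ be the span of the $k-s$ entries of $Hv$, and define

$$T_v^+=v+C(X_v),\qquad T_v^-=C\cap(v+X_v^k).$$

Since $H$ has full row rank and $Hv\in X_v^{k-s}$, the set $T_v^-$ is non-empty, and so it is also a coset of $C(X_v)$. Every row meeting $v+X_v^k$ contains exactly one tuple of each coset, and the other rows contain none. This gives (i).

For $u\in C$, let $E(u)$ be the set of basis vectors occurring in the expansions of its entries. If $u\in T_v^-$, then $E(u)\subseteq\{v_1,\dots,v_k\}$, and $E(u)\cup X_v$ spans the $k$-dimensional space generated by $v_1,\dots,v_k$. As $\dim X_v\le k-s$, we have $|E(u)|\ge s$. All tuples $v$ with $u\in T_v^-$ therefore share $s$ elements, which gives (ii). □

Consequently, the rank of a valid inequality $x(W)\le b$ relative to $P(W)$ is a lower bound on $\rho(k,s,b)$, for every set $W$ of $k$-tuples.

**Theorem 13.** *For $k\ge6$,*

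$$2\log_2(k-2)-4<\rho(k,2,1)<2\log_2k+1.\tag{4}$$

*For fixed $s\ge2$ and $k\to\infty$,*

$$\rho(k,s,1)=s\log_2k+O(\log\log k),\tag{5}$$

*and, uniformly in $b$,*

$$(1-o(1))\log_{1+1/b}k\le\rho(k,s,b)\le(s+o(1))\log_{1+1/b}k.\tag{6}$$

**Proof.** Every clique is covered by $\binom ks$ rows. The upper bounds thus follow from Theorem 6(a) and Corollary 4.

For (4), let $q$ be the largest power of two with $2(q+1)\le k$, so that $q>(k-2)/4$. Pad $W_q\times W_q$ to length $k$. Any two of these $q^4$ tuples agree in at least two positions, and each row contains at most $q^2$ of them. Lemma 5, with $\beta=1$ and $z=\mathbf 1/q^2$, shows that the rank exceeds $2\log_2q$.

For (5), put $q=\lfloor k/(16s\ln k)\rfloor$ and $\ell=\lceil\ln k\rceil$. Draw $q^s$ tuples independently and uniformly from $\{1,\dots,q\}^k$. Two of them coincide with probability $q^{-k}$. By the Chernoff bound, they agree in fewer than $s$ positions with probability at most $k^{-2s}$. Each of the at most $k^{2s}$ rows contains $\ell$ or more of the tuples with probability at most $1/\ell!$.

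For large $k$, the union bound therefore gives a clique of $q^s$ tuples with fewer than $\ell$ in each row. Lemma 5, with $\beta=1$ and $z=\mathbf 1/\ell$, shows that its rank exceeds $\log_2(q^s/\ell)$.

For (6), take the set of Proposition 8 with $k-s+1$ indices, and append $s-1$ positions in which all tuples agree. Its packing relaxation for the parameter $s$ equals its original axial packing relaxation. The estimate in the proof of Theorem 9 now applies with $k-s+1$ in place of $k$. □

## 6. Concluding remarks

We have determined asymptotically, as $k\to\infty$, the largest Chvátal rank of an axial assignment inequality with non-negative integer coefficients and a given right-hand side. The factor $1+1/b$ governs both bounds. In Theorem 3, each round multiplies by about this factor the number of rows over which the inequality has been derived. For the tuples of Proposition 8, the cuts with right-hand side much smaller than $b$ are already satisfied, so no round can gain much more. In the worst case, therefore, the logarithm of the integrality gap underestimates the rank by a factor of order $b$, whereas for cliques it is accurate to an additive constant.

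Several questions remain. We do not know whether the term $\ln\ln k$ in Theorem 9 is needed for $b\ge2$, or whether the lower bound can be achieved by facet-defining inequalities. For $s\ge2$ and $b\ge2$, the two sides of (6) differ by the factor $s$. By (5), the upper bound is the correct one when $b=1$.
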